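# SHARP THRESHOLD AND OPTIMAL LEARNING FROM SPARSE COUNTS IN THE GAUSSIAN STATIC WORD EMBEDDING MODEL

Claude

*Autonomous unpublished manuscript*

**Key words:** word embeddings, partition function, WORD2VEC, weight tying, Kesten–Stigum threshold, Bethe Hessian.

**AMS Mathematics Subject Classification:** 68T50, 62C10, 05C80.

**Abstract.** We study the WORD2VEC model with Gaussian word vectors of fixed dimension and arbitrary known covariance. Context vectors are their images under a known orthogonal map, and biases preserve the unigram probabilities. The data are conditionally independent Poisson co-occurrence counts, boundedly many per word on average. We find the limit of the smallest possible Kullback–Leibler risk as the vocabulary grows. In every dimension, learning is possible exactly above the Kesten–Stigum threshold. For every number of observations per word, a cubic-time algorithm comes arbitrarily close to the optimal risk, so the model has no statistical–computational gap. If context vectors are reflections of word vectors, then tying the two is worth exactly a doubling of the data, whatever the number of reflected coordinates.

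## 1 Introduction and main results

Static word embeddings, such as those of WORD2VEC [21], are computed from a table that records how often two words occur together. For a large vocabulary almost all entries of this table are zero. One would like to know how much data is needed before anything can be learned, how well one can do with a given amount, and whether the best accuracy can be reached in reasonable time.

Our starting point is the model of Assylbekov and Takhanov [3], as generalized by Mynbaev and Assylbekov [28]. Word vectors are Gaussian, and context vectors are tied to them by an orthogonal matrix. Both papers study the partition function of this model with a statistical aim: to justify learning one vector per word instead of two. We answer the three questions above for a version of this model, and determine what the tying saves.

### 1.1 Notation

We write $|x|$ for the Euclidean norm, $\|F\|$ for the operator norm and $\|F\|_2$ for the Frobenius norm. Symmetric matrices are ordered by $\preceq$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\mathcal I$ denotes mutual information. Constants $C$ do not depend on the vocabulary size $n$. The symbols $O_P$ and $o_P$ refer to boundedness and to convergence to zero in probability.

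### 1.2 Word modelling and main question

Let $\mathcal W=\{1,\dots,n\}$ be the vocabulary, with unigram probabilities $p_i>0$.

**Assumption 1.** The word vectors $w_1,\dots,w_n$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, and the context vectors are $c_i=Qw_i$. Here $\Sigma$ is positive definite and $Q$ is orthogonal. None of $d,\Sigma,Q$ depends on $n$.

In [3, 28] the word $i$ appears in the context of $j$ with probability proportional to $p_ie^{w_j^\top c_i}$. It is shown in [28] that the normalizing sum tends to 1 when $d\to\infty$ and $\|\Sigma\|=o(d^{-2})$. We allow $\Sigma$ of any size. Words with long vectors would then occur more often than $p_i$ prescribes, so we modify the model by adding the biases that correct this.

Put $x_i=\Sigma^{-1/2}w_i$ and $B=\Sigma^{1/2}Q\Sigma^{1/2}$, so that $w_j^\top c_i=x_j^\top Bx_i$. Let $R$ be obtained from $B^\top$ by replacing each singular value $s_k$ with the number $\rho_k\in(0,1)$ satisfying $\rho_k/(1-\rho_k^2)=s_k$. Let $K(x,\cdot)$ be the density of $\mathcal N(Rx,I-RR^\top)$ with respect to $\gamma$. Then

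$$K_{ji}:=K(x_j,x_i)=\exp\big(w_j^\top c_i-a(w_j)-b(w_i)\big)$$

with quadratic functions $a,b$, and $K$ integrates to 1 in either variable.

**Assumption 2.** Given the vectors, the numbers $A_{ji}$ of observed pairs with center $j$ and context $i\ne j$ are independent Poisson variables with means $Tp_jp_iK_{ji}$. Here $T=\alpha n$ and $\alpha>0$ is fixed.

Thus $p(i\mid j)=p_iK_{ji}/Z_j$, where $Z_j=\sum_{i\ne j}p_iK_{ji}$ is the partition function, and there are about $\alpha$ pairs per word.

**Assumption 3.** The empirical distribution of $np_1,\dots,np_n$ converges weakly to the law of a variable $\theta$ with $\mathbb E\theta=1$.

This covers the smoothed Zipf laws $p_i\propto i^{-t}$, $0\le t<1$, used in [3]. Put $\mu_2=\mathbb E\theta^2\in[1,\infty]$. Let $\hat\theta$ be the size-biased version of $\theta$, defined by $\mathbb Ef(\hat\theta)=\mathbb E[\theta f(\theta)]$.

A predictor $\hat K=\hat K(A)$ is judged by the generalized Kullback–Leibler divergence between the true and predicted co-occurrence tables:

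$$\mathcal R(\hat K)=\mathbb E\sum_{j\ne i}p_jp_i\,\ell(K_{ji},\hat K_{ji}),\qquad \ell(k,u)=k\log\frac ku-k+u .$$

The unigram predictor $\hat K=1$ ignores the data. Its risk tends to

$$\iota=\mathbb E[K\log K]=-\tfrac12\log\det(I-R^\top R).$$

**Question.** What is $L_n(\alpha)=\inf_{\hat K}\mathcal R(\hat K)$ for large $n$? When is it less than $\iota$, and can it be approached in polynomial time?

### 1.3 Main results

Let $\phi(M)=M(I-M)^{-1}$. Define random symmetric matrices by $M^{(0)}=I$ and

$$\phi(M^{(r+1)})=\sum_{k=1}^{\nu}\phi\big(G_k^\top M_k^{(r)}G_k\big).\tag{1.1}$$

Here $\nu$ is Poisson with random mean $2\alpha\hat\theta$, each $G_k$ is $R$ or $R^\top$ with probability $1/2$, the $M_k^{(r)}$ are copies of $M^{(r)}$, and all these variables are independent. We shall see that $M^{(r)}$ converges in distribution. With $M,M'$ independent copies of the limit, put

$$L(\alpha)=\iota+\tfrac12\,\mathbb E\log\det\big(I-MR^\top M'R\big).\tag{1.2}$$

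**Theorem 1.1.** *Under Assumptions 1–3, $L_n(\alpha)\to L(\alpha)$ for every $\alpha>0$.*

Let $\lambda$ be the largest eigenvalue of the self-adjoint map $\mathcal TP=R^\top PR+RPR^\top$ on symmetric matrices. Put

$$\alpha_c=\frac1{\lambda\mu_2}.$$

**Theorem 1.2.** *Under Assumptions 1–3, $L(\alpha)<\iota$ if and only if $\alpha>\alpha_c$. If $\alpha\le\alpha_c$ and $j,i$ are drawn independently from $p$, then $(w_j,w_i)$ is asymptotically independent of $(A,j,i)$ in total variation.*

**Theorem 1.3.** *Let Assumptions 1–3 hold and let $\eta>0$. There is a randomized algorithm which, given $A,p,\alpha,\Sigma,Q$, uses $O(n^3)$ operations and returns a predictor with $\limsup_n\mathcal R(\hat K)\le L(\alpha)+\eta$.*

We count operations on real numbers, and a spectral decomposition as $O(n^3)$ operations. The constant depends on $\eta$ and on the model, and is large.

For example, if $\Sigma=\sigma^2I$ and $p$ is uniform, then $\alpha_c=1/(2\rho^2)$, where $\rho/(1-\rho^2)=\sigma^2$. For the choice $\sigma^2=1/d$ of [3], this is about $d^2/2$ pairs per word.

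To measure the value of tying, consider the *untied* model. There $c_i=Qw_i'$ and the context bias is $b(w_i')$, where the $w_i'$ are independent copies of the $w_i$. Theorems 1.1 and 1.2 extend to it. Denote its limiting risk by $L^{\rm u}$.

**Corollary 1.1.** *Let Assumptions 1–3 hold. If $Q$ is a reflection, that is $Q=Q^\top$, or more generally if $B$ is normal, then*

$$L(\alpha)=L^{\rm u}(2\alpha)\quad\text{for every }\alpha>0 .$$

*For a general orthogonal $Q$ and $\mu_2<\infty$, tying divides the threshold by a factor in $[1,2]$. This factor can be arbitrarily close to 1.*

The closest earlier results concern sparse stochastic block models, where the analogue of $\alpha_c$ is the Kesten–Stigum threshold [16, 9]. For two symmetric communities this threshold is sharp [23, 20, 24], and the optimal accuracy is attained efficiently [25, 30]. It is also sharp for three and four symmetric communities of large degree [27]. With more communities, exponential-time methods can succeed below it [2, 4], and a statistical–computational gap is conjectured. For many communities, the mutual information is known in the disassortative case [7], and optimal algorithms are known in certain parameter ranges [13].

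For continuous latent vectors, see [11] on spherical kernels and [18, 19] on dense observations. Reconstruction for Gaussian chains on trees is studied in [26]. We know of no earlier sparse model with latent vectors of arbitrary dimension for which the optimal risk has been both computed and attained efficiently at every average degree.

We borrow interpolation through side information from [1]. Our algorithm uses a matrix-valued version of the Bethe Hessian, which is known to give weak recovery in block models [22, 10]. The significance of its zero eigenvalue at the true parameter was observed in [8]. Selection on held-out data appears in [15], and trimming by the diagonal of a projection in [22]. Proofs that an algorithm reaches the Kesten–Stigum threshold usually count long paths, as in [5]. Here the number of small eigenvalues is bounded by one integration by parts, which works because the partition function is nearly constant.

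Section 2 contains auxiliary statements. Section 3 analyzes recursion (1.1). Theorems 1.1 and 1.2 and the corollary are proved in Section 4, and Theorem 1.3 in Section 5.

## 2 Auxiliary statements

Except where $\Sigma$ is mentioned, Sections 2–4 apply to any square matrix $R$ with $\|R\|<1$.

Let $C_R=\begin{pmatrix}I&R^\top\\R&I\end{pmatrix}$ and $\Omega=C_R^{-1}-I$. Then $K$ is the density of $\mathcal N(0,C_R)$ with respect to $\gamma\otimes\gamma$, and

$$\log K(z)=\iota-\tfrac12z^\top\Omega z,\qquad z\in\mathbb R^{2d}.$$

Write $X=(x_1,\dots,x_n)\in\mathbb R^{nd}$ and $Z(X)=\sum_jp_jZ_j$. Define the symmetric matrix $H=H(A)$ by

$$X^\top HX=|X|^2+\sum_{j\ne i}A_{ji}\binom{x_j}{x_i}^{\!\top}\Omega\binom{x_j}{x_i}.$$

This is the Bethe Hessian. It need not be positive. By Bayes' formula, the density of $X$ given $A$ is proportional to

$$\exp\big(-\tfrac12X^\top HX-TZ(X)\big).\tag{2.1}$$

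So the partition function is the only non-quadratic term in the exponent. Put $\xi=T\nabla Z(X)$.

**Lemma 2.1.** *(i) The product of $K^2$ with any polynomial is $\gamma\otimes\gamma$-integrable, and*

$$\mathbb E|\xi|^2\le4T^2|p|^4e^{2\iota}\sum_k\frac{\rho_k^2}{1-\rho_k^2}.$$

*(ii) For every matrix $F=F(A)$,*

$$\mathbb E\big[\langle HX+\xi,FX\rangle\mid A\big]=\operatorname{Tr}F.\tag{2.2}$$

*Proof.* The eigenvalues of $C_R$ are $1\pm\rho_k$. Hence $K^2\,\gamma\otimes\gamma$ is $e^{2\iota}$ times the Gaussian measure with precision matrix $2C_R^{-1}-I$, whose eigenvalues are $(1\mp\rho_k)/(1\pm\rho_k)$. This gives the integrability. Since $\nabla K=-K\Omega z$, it also gives

$$\mathbb E|\nabla K|^2=2e^{2\iota}\sum_k\frac{\rho_k^2}{1-\rho_k^2}.$$

Next,

$$\nabla_{x_i}Z=p_i\sum_{j\ne i}p_j\big[\nabla_1K(x_i,x_j)+\nabla_2K(x_j,x_i)\big].$$

Given $x_i$, the brackets are independent. They are centered because $K$ integrates to 1 in either variable. Each has second moment at most $2\mathbb E|\nabla K|^2$, and (i) follows.

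The gradient of the logarithm of (2.1) is $-(HX+\xi)$. Given $A$, both this vector and $X$ are square integrable. Integration by parts gives (ii). □

Next we collect properties of the loss. Given any observations, the best predictor of $K$ is its conditional mean $\hat K$, and its expected loss is $\iota-\mathbb E[\hat K\log\hat K]$. For $c>1$, let $[u]_c$ be the point of $[1/c,c]$ nearest to $u$. The function $\ell(k,\cdot)$ decreases up to $k$ and increases afterwards, and its derivative is $1-k/u$. Therefore

$$\ell(k,[u]_c)\le\ell(k,u)+\ell(k,[k]_c),\qquad |\ell(k,[u]_c)-\ell(k,[u']_c)|\le(1+ck)|u-u'|.\tag{2.3}$$

Since $\mathbb E\ell(K,[K]_c)\to0$ as $c\to\infty$, all predictors can be clipped at a uniformly small cost.

We use the mutual information formula for the Poisson channel [14]. Suppose that $A^t=(A_e^t)$ consists of finitely many conditionally independent Poisson processes with square-integrable random rates $\Lambda_e$. Then

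$$\mathcal I(\Lambda;A^T)=\int_0^T\sum_e\mathbb E\,\ell\big(\Lambda_e,\mathbb E[\Lambda_e\mid A^t]\big)\,dt.\tag{2.4}$$

Let $Y_i=\sqrt\varepsilon\,x_i+z_i$, with independent $z_i\sim\gamma$. Denote by $L_n^\varepsilon(\alpha)$ the smallest risk of a predictor that sees both $A$ and $Y$.

**Lemma 2.2.** *For $0<\delta<\alpha$ we have $L_n(\alpha)\le L_n^\varepsilon(\alpha-\delta)+d\varepsilon/(2\delta)$.*

*Proof.* Both risks are nonincreasing in $\alpha$, because counts can be thinned. Also $L_n^\varepsilon\le L_n$. Applying (2.4) with and without conditioning on $Y$ gives

$$n\int_0^\alpha(L_n-L_n^\varepsilon)=\mathcal I(X;A)-\mathcal I(X;A\mid Y)=\mathcal I(Y;A)\le\mathcal I(X;Y)\le\frac{nd\varepsilon}2 .$$

Restrict the integral to $[\alpha-\delta,\alpha]$ and use monotonicity. □

## 3 The recursion and its threshold

Consider a random tree with root $o$. Each vertex independently has a Poisson number of children, with its own random mean $2\alpha\hat\theta$. Each edge is directed by a fair coin. For a child $v$ of $u$, put $G_v=R$ if the edge points to $v$, and $G_v=R^\top$ otherwise. Let $x_o\sim\gamma$, and let $x_v$ be $G_vx_u$ plus independent $\mathcal N(0,I-G_vG_v^\top)$ noise. Given the tree, every $x_v$ has law $\gamma$. The tree and its directions are always observed.

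For $G\in\{R,R^\top\}$, $S=I-GG^\top$ and $J\succeq0$, define

$$g_G(J)=G^\top J(I+SJ)^{-1}G=G^\top\big[S^{-1}-S^{-1}(J+S^{-1})^{-1}S^{-1}\big]G.\tag{3.1}$$

The second expression shows that $g_G$ is increasing and concave in the order $\preceq$, and bounded by $g_G(\infty)=G^\top S^{-1}G$. Moreover,

$$g_G(\phi(M))=\phi(G^\top MG),\qquad \ker g_G(J)=\ker(JG).\tag{3.2}$$

We abbreviate $g_{G_v}$ to $g_v$.

Suppose that the observations in the subtree of $v$ have likelihood proportional to $\exp(-\frac12x_v^\top J_vx_v+\text{a linear function of }x_v)$. We call $J_v$ their precision. Integrating out $x_v$ gives precision $g_v(J_v)$ at the parent, and the contributions of different children add. The conditional covariance of $x_o$ is $(I+J_o)^{-1}=I-M_o$, where $\phi(M_o)=J_o$.

We compare two ways of observing the first $r$ generations.

* *Boundary observations.* We see $x_v$ at depth $r$. Then $J_v^{(r)}=\infty$ at depth $r$, and $J_u^{(r)}=\sum_vg_v(J_v^{(r)})$ above it, where $v$ runs over the children of $u$.
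* *Noisy observations.* We see $Y_v=\sqrt\varepsilon x_v+z_v$ at depths less than $r$. Then $\tilde J_v^{(r)}=0$ at depth $r$, and $\tilde J_u^{(r)}=\varepsilon I+\sum_vg_v(\tilde J_v^{(r)})$ above it.

By (3.2), the first recursion is (1.1). By monotonicity, $J_u^{(r)}$ decreases with $r$ to a limit satisfying

$$J_u=\sum_vg_v(J_v).\tag{3.3}$$

In particular, $M^{(r)}$ converges in distribution, as claimed.

**Lemma 3.1.** *Take two independent trees with root vectors $x,x'$, and observations of either kind with root precisions $\phi(M),\phi(M')$. Given the trees, the smallest expected loss in predicting $K(x,x')$ is $\iota-\Psi(M,M')$, where*

$$\Psi(M,M')=-\tfrac12\log\det(I-MR^\top M'R).$$

*The function $\Psi$ is continuous, nondecreasing in each argument, and takes values in $[0,\iota]$.*

*Proof.* Suppose that $(x,x')$ were drawn from $\mathcal N(0,C_R)$ instead. The observations in each tree would keep their law, and their joint law would acquire the density $\hat K$, the conditional mean of $K$. Hence $\mathbb E[\hat K\log\hat K]$ is the mutual information between the two sets of observations under the new law.

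They have sufficient statistics $M^{1/2}x+(I-M)^{1/2}z$ and $M'^{1/2}x'+(I-M')^{1/2}z'$, with independent $z,z'\sim\gamma$. These are standard Gaussian vectors with cross-covariance $M'^{1/2}RM^{1/2}$, so the information is $\Psi$. The remaining claims follow on writing the determinant as $\det(I-M^{1/2}R^\top M'RM^{1/2})$ or as $\det(I-M'^{1/2}RMR^\top M'^{1/2})$. □

The next lemma says that arbitrarily weak noisy observations are asymptotically at least as good as the whole boundary. The corresponding statement can fail for Potts models [13, Theorem 2]. The proof is a concavity argument of the kind used in [17].

**Lemma 3.2.** *Let $\kappa=(1+\varepsilon(1-\|R\|^2))^{-1}$. On every tree, $\tilde J_o^{(r)}\succeq(1-\kappa^{r-1})J_o^{(r)}$.*

*Proof.* By (3.1), $g_G(\varepsilon I)\succeq(1-\kappa)g_G(\infty)$. We omit the superscript $(r)$. Suppose that $g_v(\tilde J_v)\succeq t\,g_v(J_v)$ for all children $v$ of $u$, where $t\in[0,1]$. Then $\tilde J_u\succeq tJ_u+(1-t)\varepsilon I$. By monotonicity and concavity,

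$$g_u(\tilde J_u)\succeq t\,g_u(J_u)+(1-t)g_u(\varepsilon I)\succeq\big(1-\kappa(1-t)\big)g_u(J_u).$$

Start with $t=0$ at depth $r$, iterate up to depth 1, and sum over the children of the root. □

**Lemma 3.3.** *If $\alpha\mu_2\lambda\le1$, then $J_o=0$ almost surely and $L(\alpha)=\iota$. Otherwise $J_o\ne0$ with positive probability and $L(\alpha)<\iota$. Here $0\cdot\infty=0$.*

*Proof.* The case $R=0$ is trivial, so let $R\ne0$. The map $\mathcal T$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, $\lambda>0$ is its spectral radius and has an eigenvector $P\succeq0$.

*Step 1.* Let $\alpha\mu_2\lambda\le1$. Then $\bar J=\mathbb EJ_o$ is finite. We have

$$g_G(J)=G^\top JG-G^\top J(J+S^{-1})^{-1}JG .$$

Hence (3.3) gives

$$\bar J=\alpha\mu_2(\mathcal T\bar J-D),\qquad D=\sum_{G=R,R^\top}\mathbb E\big[G^\top J_o(J_o+S^{-1})^{-1}J_oG\big].$$

The matrices $D$ and $\mathcal T\bar J$ are positive semidefinite and have the same kernel. Multiplying by $\bar J$ and taking traces gives

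$$\operatorname{Tr}\bar J^2\le\operatorname{Tr}\bar J^2-\alpha\mu_2\operatorname{Tr}(D\bar J).$$

Thus $D\bar J=0$. Then also $(\mathcal T\bar J)\bar J=0$, and so $\bar J^2=0$.

*Step 2.* Let $\alpha\mu_2\lambda>1$. We use the martingale of Kesten and Stigum [16]. Choose $m$ so large that

$$\mu:=\alpha\lambda\,\mathbb E[\theta^2;\theta\le m]>1 .$$

Delete the children of all vertices whose $\hat\theta$ exceeds $m$. This can only decrease the precisions. Let $\Gamma_v$ be the product of the matrices $G$ along the path to $v$, ordered so that $\mathbb E[x_v\mid x_o,\text{tree}]=\Gamma_vx_o$. In the pruned tree put

$$U_r=\mu^{-r}\sum_{\operatorname{depth}(v)=r}\Gamma_v^\top Px_v .$$

Then

$$U_{r+1}-U_r=\mu^{-r-1}\sum_{\operatorname{depth}(u)=r}\Gamma_u^\top\zeta_u,\qquad \zeta_u=\sum_{v\text{ child of }u}G_v^\top Px_v-\mu Px_u .$$

Given the first $r$ generations and their vectors, the $\zeta_u$ are independent and centered, with second moments at most $C(1+|x_u|^2)$. So $U_r$ is a martingale, and

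$$\mathbb E|U_{r+1}-U_r|^2\le C\mu^{-2r}(\mu/\lambda)^r\operatorname{Tr}\mathcal T^r(I)\le Cd\,\mu^{-r}.$$

Thus $U_r$ is bounded in $L^2$. It is a function of the boundary observations, and the conditional mean of $x_o$ has second moment $\mathbb E\operatorname{Tr}M^{(r)}$. Therefore

$$0<\operatorname{Tr}P=\mathbb E\,x_o^\top U_r\le C\big(\mathbb E\operatorname{Tr}M^{(r)}\big)^{1/2}.$$

It follows that $\bar M=\mathbb EM\ne0$, also for the unpruned tree.

By (3.2) and (3.3), $\ker\mathcal T\bar M\subset\ker\bar M$. Hence $\operatorname{Tr}(\bar M\,\mathcal T\bar M)>0$. Finally,

$$\iota-L(\alpha)\ge\tfrac12\operatorname{Tr}(\bar MR^\top\bar MR)=\tfrac14\operatorname{Tr}(\bar M\,\mathcal T\bar M)>0.\qquad\square$$

To treat every $\alpha$, we must exclude jumps of $L$. We test two solutions of (3.3) against each other, in the spirit of the uniqueness argument of Brezis and Oswald [6].

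**Lemma 3.4.** *$L(\alpha')\to L(\alpha)$ as $\alpha'\uparrow\alpha$.*

*Proof. Step 1.* Give each edge an independent uniform mark in $[0,\alpha]$. Keeping the edges with marks at most $\alpha'$ produces trees with parameter $\alpha'$. As $\alpha'\uparrow\alpha$, the limiting precision of the thinned subtree at $v$ increases to a matrix $J_v^-\preceq J_v$. These matrices also satisfy (3.3). It suffices to prove that $\Delta_v=J_v-J_v^-$ vanishes. Put

$$a_v=g_v(J_v^-),\qquad b_v=g_v(J_v)-a_v\succeq0 .$$

*Step 2.* Take a special root whose number of children is Poisson with mean $2\alpha\theta$, in place of $2\alpha\hat\theta$. Put $\Gamma=(I+\sum_va_v)^{-1}$, and consider the sum

$$\sum_{u\ne v}\operatorname{Tr}(\Gamma a_u\Gamma b_v)$$

over ordered pairs of its children. The terms are nonnegative. The sum is at most $\sum_v\operatorname{Tr}b_v$, so it is integrable.

We compute its mean in two ways, singling out either $u$ or $v$. By the Mecke formula for the Poisson distribution, singling out a child amounts to adding an independent child and multiplying by $2\alpha\theta$. This factor turns $\theta$ into $\hat\theta$. We obtain

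$$\mathbb E\operatorname{Tr}(\Gamma a'\Gamma\Delta)=\mathbb E\operatorname{Tr}(\Gamma J\Gamma b')<\infty .\tag{3.4}$$

Here, and for the rest of the proof, $(J,\Delta)$ and $(J',\Delta')$ are independent copies of $(J_o^-,\Delta_o)$. The matrix $G$ is independently $R$ or $R^\top$ with probability $1/2$, and

$$a'=g_G(J'),\qquad b'=g_G(J'+\Delta')-a',\qquad\Gamma=(I+J+a')^{-1}.$$

Put $F=(I+SJ')^{-1}G$. By (3.1) and concavity,

$$a'=G^\top J'F=F^\top(J'+J'SJ')F,\qquad b'\preceq F^\top\Delta'F .$$

With $V=F\Gamma$, equation (3.4) gives

$$\mathbb E\operatorname{Tr}(V^\top J'V\Delta)+\mathbb E\operatorname{Tr}(V^\top J'SJ'V\Delta)\le\mathbb E\operatorname{Tr}(VJV^\top\Delta'),\tag{3.5}$$

and the left side is finite.

Consider standard Gaussian vectors $x,x'$ with $\mathbb E\,x'x^\top=G$, observed with precisions $J,J'$. Given the observations, $x$ has covariance $\Gamma$, and $F$ is the regression matrix of $x'$ on $x$. So $V$ is their conditional cross-covariance. Exchanging primed and unprimed variables and transposing $G$ preserves the joint law and transposes $V$. Hence the first and last terms of (3.5) are equal, and $J'V\Delta=0$ almost surely.

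*Step 3.* It follows that $a'\Gamma\Delta=0$. Thus

$$\Delta=(I+J+a')\Gamma\Delta=(I+J)\Gamma\Delta,$$

and $a'(I+J)^{-1}\Delta=0$. Since $a'$ is independent of $(J,\Delta)$, the range of $(I+J)^{-1}\Delta$ lies in the deterministic subspace $\mathcal V=\ker\mathbb Ea'$.

The matrix $J$ is a sum of a random number of copies of $a'$. So $u\in\mathcal V$ if and only if $Ju=0$ almost surely. This has two consequences. First, the range of $\Delta$ lies in $\mathcal V$. Second, by (3.2), $\mathcal V$ is invariant under $R$ and $R^\top$.

The recursion therefore splits over $\mathcal V\oplus\mathcal V^\perp$. On $\mathcal V$ its limit is zero for every $\alpha'<\alpha$. Lemma 3.3, applied to the restriction of $R$ to $\mathcal V$, shows that it is zero at $\alpha$ as well. Hence $\Delta=0$. □

## 4 Convergence of the risk in Theorems 1.1 and 1.2

View the observed pairs as directed edges on $\mathcal W$. Draw $j,i$ independently from $p$, and fix $r\ge1$. Call a word *interior* if its undirected distance from $\{j,i\}$ is less than $r$. The next lemma is the analogue of the local approximation for block models in [23].

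**Lemma 4.1.** *Up to an error $o(1)$ in total variation, the law of $(j,i,X,A)$ has the following properties.*

*(i) The edges touching interior words form two disjoint trees. Their shapes are those of the first $r$ generations of two independent trees from Section 3.*

*(ii) Given these trees and the words on them, their vectors form the two independent Gaussian chains of Section 3. All other vectors are independent of these and of each other, with law $\gamma$.*

*(iii) The conditional law of the remaining counts depends only on the vectors of non-interior words.*

*Proof.* Fix a pair $\mathcal F$ of finite rooted trees with directed edges, of depth at most $r$ and with $k$ vertices in total. Label the vertices by distinct words $v$ with $np_v\le m$. Given $X$, the probability of obtaining exactly this labelled pair is

$$\Big(p_jp_i\prod_{(u,v)\in\mathcal F}Tp_up_v\Big)\Big(\prod_{(u,v)\in\mathcal F}K_{uv}\Big)e^{-U}.\tag{4.1}$$

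Here $U$ is the sum of $Tp_up_vK_{uv}$ over the ordered pairs of distinct words of which at least one is interior.

Assumption 3 implies $\max_vp_v\to0$. Hence $\sum_{u\ne v}p_uK_{vu}$ and $\sum_{u\ne v}p_uK_{uv}$ tend to 1 in $L^2$, uniformly in $v$. Therefore $U-U_0\to0$ in probability, uniformly over the labellings, where

$$U_0=2T\sum_{v\text{ interior}}p_v .$$

The second factor in (4.1) is the density of the Gaussian chains, a fixed integrable function. Also $e^{-U}\le1$. The first factor is $O(n^{-k})$, and there are at most $n^k$ labellings. So replacing $U$ by $U_0$ for all of them changes the measure by $o(1)$ in total variation. After this replacement, (ii) and (iii) hold exactly.

It remains to find the total modified mass. Apart from the factor $n^{-k}$, each vertex $v$ contributes $np_v$, which is the size bias. An interior vertex with $l$ children contributes also $(\alpha np_v)^le^{-2\alpha np_v}$. Sum over the labellings and divide by the number of automorphisms of $\mathcal F$. As $n\to\infty$ and then $m\to\infty$, the result tends to the probability of $\mathcal F$ in (i). These probabilities sum to 1. So finitely many $\mathcal F$ and a large $m$ leave out arbitrarily little probability. □

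*Proof of Theorem 1.1.* By (2.3) it suffices to consider predictors with values in $[1/c,c]$. Their losses are uniformly integrable, because $\mathbb EK^2<\infty$. The optimal risks can therefore be computed, up to $o(1)$, under the law described in Lemma 4.1.

For a lower bound, reveal the vectors of all non-interior words to the predictor of $K_{ji}$. By (ii) and (iii), only the boundary observations are then relevant. Lemma 3.1 gives

$$\liminf_nL_n(\alpha)\ge\iota-\mathbb E\Psi(M^{(r)},M'^{(r)}).$$

As $r\to\infty$, the right side tends to $L(\alpha)$.

For an upper bound, let a predictor with access to $Y$ use only the two trees and the $Y_v$ at their interior vertices. Lemmas 3.1 and 3.2, with $r\to\infty$, give $\limsup_nL_n^\varepsilon(\alpha)\le L(\alpha)$ for all $\alpha,\varepsilon>0$. By Lemma 2.2,

$$\limsup_nL_n(\alpha)\le L(\alpha-\delta)+\frac{d\varepsilon}{2\delta}.$$

Let $\varepsilon\to0$, then $\delta\to0$, and apply Lemma 3.4. □

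*Proof of Theorem 1.2.* The first assertion is Lemma 3.3. Let $\alpha\le\alpha_c$, and use the law in Lemma 4.1. Given $A,j,i$ and the non-interior vectors, $x_j$ and $x_i$ are independent Gaussian vectors. Each has covariance of the form $I-M^{(r)}$ and a mean with second moment $\mathbb E\operatorname{Tr}M^{(r)}$. Since $M^{(r)}\to0$, the expected total variation distance between this conditional law and $\gamma\otimes\gamma$ tends to zero as $r\to\infty$. Forgetting the non-interior vectors cannot increase it. □

*Proof of Corollary 1.1.* Let $\Lambda(\rho,t)$ be the value of (1.2) when $d=1$, $R=\rho$ and $\nu$ has random mean $t\hat\theta$.

If $B$ is normal, so is $R$. By induction, $M^{(r)}$ is a random function of $R^\top R=RR^\top$, and commutes with $R$ and $R^\top$. Thus (1.1) splits into scalar recursions, and

$$L(\alpha)=\sum_k\Lambda(\rho_k,2\alpha).$$

The untied model has latent vectors $(x_i,x_i')\in\mathbb R^{2d}$, and $R$ is replaced by $\begin{pmatrix}0&0\\R&0\end{pmatrix}$. The two halves can be rotated separately, so we may take $R=\operatorname{diag}(\rho_k)$. All iterates are then diagonal. Each diagonal entry receives contributions from edges of one direction only. Hence $L^{\rm u}(\alpha)=\sum_k\Lambda(\rho_k,\alpha)$, which proves the identity.

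The untied threshold is $1/(\|R\|^2\mu_2)$, so the factor in question is $\lambda/\|R\|^2$. It is at most 2 by the triangle inequality. It is at least 1 because $\|\mathcal T(uu^\top)\|_2\ge\|R\|^2$ for a leading unit singular vector $u$. Finally, let $Q$ permute three coordinates cyclically, let $\Sigma=\operatorname{diag}(1,1,t)$, and let $t\to0$. Then $R$ tends to a matrix whose only nonzero entry is off the diagonal. For such a matrix, $\lambda=\|R\|^2$. □

## 5 Construction of the predictor in Theorem 1.3

The algorithm works on the set $\mathcal W_m$ of words with $1/m\le np_i\le m$. For large fixed $m$, the size of this set is of order $n$. Let $L_{n,m}(\alpha)$ be the optimal risk when both the observed counts and the sum defining $\mathcal R$ are restricted to pairs of words from $\mathcal W_m$.

**Lemma 5.1.** *Fix such an $m$, and let $\eta>0$ and $0<\delta<\alpha/3$. For the restricted problem, a predictor computable in $O(n^3)$ operations has risk at most $L_{n,m}(\alpha-3\delta)+\eta$ for all large $n$.*

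*Proof.* To lighten the notation we take $\mathcal W_m=\mathcal W$. We use only that $T$ and all $1/p_i$ are comparable with the number of words.

Split the observed pairs at random into four tables $A^0,A^1,A^2,A^3$, with parameters $\alpha-3\delta,\delta,\delta,\delta$. Given $X$, they are independent.

*Step 1. Outside a subspace of dimension $O_P(\sqrt n)$, the conditional law of $X$ is nearly Gaussian.*

Let $H$ and $\xi$ correspond to $A^0$. By Lemma 2.1, $\mathbb E|\xi|^2\le C$. Fix a large constant $\omega$ and put $\tau=\omega/\sqrt n$. Let $\Pi$ be the spectral projection of $H$ for $(-\infty,\tau]$, and put $h=\Pi X$. Taking $F=\Pi$ in (2.2) gives

$$\mathbb E\operatorname{Tr}\Pi\le\tau\,\mathbb E|X|^2+\mathbb E|\xi||X|\le(\omega d+C)\sqrt n.\tag{5.1}$$

Let $\mathsf G$ be the centered Gaussian measure on the range of $I-\Pi$ with precision $H$. This precision is at least $\tau I$. For such a measure, Talagrand's inequality [29] and the logarithmic Sobolev inequality [12] state that

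$$W_2^2(\mathsf P,\mathsf G)\le\frac2\tau\,\mathrm{KL}(\mathsf P\|\mathsf G)\le\frac1{\tau^2}\int\Big|\nabla\log\frac{d\mathsf P}{d\mathsf G}\Big|^2d\mathsf P ,$$

where $W_2$ is the quadratic transportation distance.

Let $\mathsf P$ be the law of $X-h$ given $(A^0,h)$. By (2.1), the gradient in the last integral is $-(I-\Pi)\xi$. Hence

$$\mathbb E\,W_2^2(\mathsf P,\mathsf G)\le Cn/\omega^2,\tag{5.2}$$

with $C$ independent of $\omega$.

*Step 2. An approximation of $h$ gives a nearly optimal predictor.*

The table $K^*_{ji}=\mathbb E[K_{ji}\mid A^0,h]$ has risk at most $L_{n,m}(\alpha-3\delta)$. Choose $c$ so that clipping to $[1/c,c]$ costs at most $\eta/3$. For a random table $F$, write

$$\|F\|_p^2=\mathbb E\sum_{j\ne i}p_jp_iF_{ji}^2 .$$

By (2.3) and the Cauchy–Schwarz inequality, the risk of $[F]_c$ is a Lipschitz function of $F$ in this norm.

Let $\tilde K$ be $K$ times a smooth cutoff with compact support. It is bounded and Lipschitz. For $u\in\mathbb R^{nd}$ define

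$$\Phi_{ji}(u)=\int\tilde K(u_j+g_j,u_i+g_i)\,\mathsf G(dg).$$

By (5.2) and $p_i\le m/n$,

$$\|K^*-\Phi(h)\|_p\le\|K-\tilde K\|_{L^2(\gamma\otimes\gamma)}+C\operatorname{Lip}(\tilde K)/\omega .\tag{5.3}$$

We make this as small as we wish by choosing first $\tilde K$ and then $\omega$. Also,

$$\sum_{j\ne i}p_jp_i\,|\Phi_{ji}(u)-\Phi_{ji}(h)|^2\le C\operatorname{Lip}(\tilde K)^2\,|u-h|^2/n.\tag{5.4}$$

The algorithm replaces the integral by an average over a large fixed number of samples from $\mathsf G$. Since $\tilde K$ is bounded, the mean square error of doing so is arbitrarily small.

*Step 3. For every $\beta>0$, one can compute from $A^0,A^1,A^2$ a list of bounded length which, for large $n$, contains a vector within $\beta\sqrt n$ of $h$ with probability at least $1-\beta$.*

View elements of $\mathbb R^{nd}$ as $n\times d$ matrices. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of the columns of all matrices in the range of $\Pi$. Then $\Pi(PX)=h$. By (5.1), $\operatorname{Tr}P\le d\operatorname{Tr}\Pi=O_P(\sqrt n)$.

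Fix a large constant $q$, and put $\sigma=q\operatorname{Tr}P/n=O_P(n^{-1/2})$. Let $D$ be the diagonal projection onto the coordinates with $P_{jj}\le\sigma$. It removes at most $n/q$ coordinates. By the Cauchy–Schwarz inequality,

$$\mathbb E\|X-DX\|_2^2\le(n/q)^{1/2}\Big(\mathbb E\sum_j|x_j|^4\Big)^{1/2}\le Cn/\sqrt q .$$

So it suffices to approximate the columns of $PDX$ and then apply $\Pi$.

Let $\mathsf K$ be the matrix with entries $K_{jl}/n$ off the diagonal and zeros on it. Let $k$ be the largest of its row and column sums. We have

$$\|\mathsf K\|_2=O_P(1),\qquad k=O_P(1),\qquad\|\mathsf KX-XR^\top\|_2=O_P(1).\tag{5.5}$$

Indeed, $\mathbb E\|\mathsf K\|_2^2\le\mathbb EK^2$. Each row or column sum differs from 1 with mean square error $O(1/n)$. The $j$th row of $\mathsf KX$ differs from $(Rx_j)^\top$ with mean square error $O(1/n)$. Summing these errors over $j$ proves (5.5).

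For $t=1,2$, let $\tilde A^t_{jl}=A^t_{jl}/(\delta n^2p_jp_l)$, with zero diagonal. Compute

$$F^t=PD\tilde A^t,\qquad W=F^1(F^2)^\top .$$

Let $\mathbb E'$ denote expectation given $(X,A^0)$. Conditionally, the entries of $\tilde A^t$ are independent, with means $\mathsf K_{jl}$ and variances at most $C\mathsf K_{jl}$. Thus $F^t=\bar F+N^t$, where $\bar F=PD\mathsf K$. The columns $N_l^t$ of the two noise matrices are independent and centered. For every vector $z$ determined by $(X,A^0)$,

$$\mathbb E'|N_l^t|^2\le C\sigma k,\qquad\sum_l\mathbb E'(z^\top N_l^t)^2\le Ck|z|^2 .$$

Expanding the products over columns gives

$$\mathbb E'\|N^t\bar F^\top\|_2^2\le C\sigma k\|\bar F\|_2^2,$$

$$\mathbb E'\|N^1(N^2)^\top\|_2^2\le Cn\sigma^2k^2,\qquad \mathbb E'|N^1(N^2)^\top z|^2\le C\sigma k^2|z|^2 .$$

Since $n\sigma^2=O_P(1)$, we conclude that

$$\|W\|_2=O_P(1),\qquad|(W-\bar F\bar F^\top)z|=o_P(1)\,|z|.\tag{5.6}$$

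Fix a small $\zeta>0$. Let $\mathcal U$ be spanned by the left singular vectors of $W$ whose singular values exceed $\zeta^2$. By (5.6), $\dim\mathcal U=O_P(1)$.

Under Assumption 1 the matrix $R$ is invertible. By (5.5), each column of $PDX/\sqrt n$ equals $\bar Fy+o_P(1)$, where $y$ is the corresponding column of $X(R^\top)^{-1}/\sqrt n$. With probability tending to 1, $|y|\le2\|R^{-1}\|$. Put $z=(\bar F\bar F^\top+\zeta^2I)^{-1}\bar Fy$. Then

$$|z|\le\frac{|y|}{2\zeta},\qquad|\bar Fy-\bar F\bar F^\top z|=\zeta^2|z|,\qquad\operatorname{dist}(Wz,\mathcal U)\le\zeta^2|z| .$$

Together with (5.6), this places each column of $PDX/\sqrt n$ within $\zeta|y|+o_P(1)$ of $\mathcal U$. These columns have norm at most 2 with probability tending to 1.

Take a $\zeta$-net in the ball of radius 2 of $\mathcal U$. List all vectors $\sqrt n\,\Pi(u^1,\dots,u^d)$ whose columns $u^1,\dots,u^d$ belong to the net. If $\dim\mathcal U$ exceeds a fixed bound, use the list $\{0\}$ instead. Choosing $q$ large, then $\zeta$ small, and then the bound large proves the claim of this step.

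*Step 4. Selection.*

Form the candidates $[\Phi(u)]_c$ for all $u$ in the list. Make (5.3), the sampling error and $\beta$ small enough. By Steps 2 and 3, the expected loss of the best candidate is then at most $L_{n,m}(\alpha-3\delta)+2\eta/3$. On the exceptional event of Step 3 we use the boundedness of $\tilde K$ in place of (5.4).

Return the candidate $\hat K$ that minimizes

$$\sum_{j\ne i}\Big(p_jp_i\hat K_{ji}-\frac{A^3_{ji}}{\delta n}\log\hat K_{ji}\Big).$$

Given $X$ and the candidates, the mean of this score is the candidate's loss plus a term common to all candidates. Its variance is at most $Z(X)\log^2c/(\delta n)$, and $\mathbb EZ\le1$. The list has bounded length, so selection adds $O(n^{-1/2})$ to the risk.

The algorithm performs a bounded number of matrix products and spectral decompositions of size $O(n)$. It also evaluates a bounded number of $n\times n$ tables. Its cost is therefore $O(n^3)$. □

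*Proof of Theorem 1.3.* Let $\pi_m=2\sum_{i\notin\mathcal W_m}p_i$. By Assumption 3, $\limsup_n\pi_m\to0$ as $m\to\infty$.

Let $A'$ be the table restricted to $\mathcal W_m$, and let $A''$ be the rest of $A$. They are independent given $X$. By (2.4), $\mathcal I(X;A'')\le T\iota\pi_m$. Hence

$$\mathcal I(X;A')\le\mathcal I(X;A)\le\mathcal I(X;A')+T\iota\pi_m .$$

Let $\delta<\alpha/4$. Apply these inequalities at the parameters $\alpha-3\delta$ and $\alpha-4\delta$, and subtract. By (2.4) and the monotonicity of the risks,

$$L_{n,m}(\alpha-3\delta)\le L_n(\alpha-4\delta)+\alpha\iota\pi_m/\delta .$$

Use Lemma 5.1, with $\eta/3$, on the pairs from $\mathcal W_m$, and predict 1 on all other pairs. For large $n$, the total risk is at most

$$L_n(\alpha-4\delta)+\eta/3+\iota\pi_m(1+\alpha/\delta).$$

By Theorem 1.1 and Lemma 3.4, we can choose $\delta$ so that the limit of the first term is at most $L(\alpha)+\eta/3$. Then choose $m$ so that the last term is eventually at most $\eta/3$. □
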